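# On the expressive power of higher-order graph spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral features are widely used in graph neural networks (GNNs), but they add no distinguishing power to architectures that already match the 2-dimensional folklore Weisfeiler–Leman test (2-FWL). Higher-order spectra have been proposed as a remedy. We determine exactly where the spectra of $k$-token graphs lie in the WL hierarchy, for every $k\ge2$. The Laplacian and normalized Laplacian spectra have WL dimension exactly $2k$. The adjacency spectrum has WL dimension exactly $2k-2$, two below the classical upper bound, while its eigenspaces again require $2k$. We also prove that spectral networks on $k$-tuples are incomparable with every level from $k$ to $2k-1$, and that eigenvalues of bounded order never subsume color refinement.

## 1 Introduction

Message-passing GNNs are limited by color refinement, and higher-order architectures by the corresponding levels of the Weisfeiler–Leman (WL) hierarchy [1–4]. Eigenvalues and eigenvectors are a popular way to add information. However, Zhang, Zhao and Maron [5] showed that invariant spectral features cannot strengthen a network that already matches 2-FWL. They hypothesized that *higher-order* spectra could.

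The standard higher-order spectra are those of the $k$-token graph, also called the $k$-th symmetric power [6]. It is obtained from the $k$-fold box product of a graph by deleting tuples with a repeated entry and forgetting the order of the entries. The deletion is essential, since the adjacency eigenvalues of the full product are just sums of the original eigenvalues.

Earlier work mainly bounds these spectra from above. Audenaert et al. [6] showed that strongly regular graphs with equal parameters have cospectral symmetric squares, and found computationally that symmetric cubes do better. Alzaga, Iglesias and Pignol [7] proved that $2k$-FWL determines the spectrum of order $k$. Barghi and Ponomarenko [8] independently constructed graphs with cospectral symmetric powers. Gai et al. [9] characterized spectral invariant GNNs by homomorphism counts, treated a higher-order extension, and refined the upper bound to local $2k$-GNNs. Rattan and Seppelt [10] designed different matrices whose spectra match the WL hierarchy. To our knowledge, the level that token spectra actually reach has remained undetermined.

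In this work, we determine that level and confirm the hypothesis of [5] with a sharp threshold. We expand spectral moments into homomorphism counts of diagrams traced by moving tokens. Under the adjacency matrix, tokens interact only by colliding, which lowers the treewidth of every diagram to $2k-2$. Under a Laplacian, they also interact across edges, and the box product of a path and a cycle appears. The lower bounds come from showing that the widest diagrams do not cancel. Deducing non-cancellation from Möbius signs follows [11, 12], and relating WL dimension to homomorphism expansions follows [13, 14].

Table 1 lists the results. All proofs are in the Appendix.

**Table 1: Summary of results for order $k\ge2$.**

| Result | Statement |
|---|---|
| **Eigenvalues (Section 3)** | |
| The adjacency spectrum has WL dimension $2k-2$ | Theorem 1 |
| The Laplacian spectra have WL dimension $2k$ | Theorem 2 |
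| **Eigenspaces and networks (Section 4)** | |
| The adjacency eigenspaces have WL dimension $2k$ | Theorem 3 |
| Laplacian features strengthen $d$-FWL exactly when $d<2k$ | Corollary 1 |
| **Blind spots (Section 5)** | |
| Eigenvalues do not subsume color refinement | Theorem 4 |
| Spectral networks do not subsume $k$-FWL | Theorem 5 |

## 2 Preliminaries

Graphs are finite, simple and uncolored. We write $\hom(F,G)$ for the number of homomorphisms from $F$ to $G$, $\operatorname{tw}$ for treewidth, and $\Box$ for the box product. $P_r$ and $C_\ell$ are the path on $r$ vertices and the cycle on $\ell$ vertices.

### 2.1 The Weisfeiler–Leman Hierarchy

We write $G\equiv_d H$ if $d$-FWL does not distinguish $G$ and $H$. Level 1 is color refinement. Level $d$ has the power of the oblivious $(d+1)$-WL test and of invariant graph networks (IGNs) of order $d+1$ [3, 4]. The following are equivalent [15–17]:

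- $G\equiv_d H$.
- $G$ and $H$ satisfy the same sentences of counting logic with $d+1$ variables.
- $\hom(F,G)=\hom(F,H)$ whenever $\operatorname{tw}(F)\le d$.

The **WL dimension** of an invariant is the least $d\ge1$ such that it agrees on all pairs $G\equiv_d H$.

Our examples use the Cai–Fürer–Immerman construction [15], in the form studied by Roberson [18].

**Definition 1.** Let $B$ be a connected graph with at least one edge and a fixed vertex $v_0$. Let $E(v)$ be the set of edges at $v$. For $\theta\in\{0,1\}$, the graph $G_\theta(B)$ has vertices $(v,x)$, where $x\in\mathbb F_2^{E(v)}$ and $\sum_e x_e=\theta\cdot[v=v_0]$. Vertices $(u,x)$ and $(v,y)$ are adjacent if $uv\in E(B)$ and $x_{uv}=y_{uv}$. We set
$$\delta_B(F)=\hom(F,G_0(B))-\hom(F,G_1(B)).$$

For $I\subseteq V(F)$, let $\partial I$ be the set of vertices outside $I$ with a neighbor in $I$.

**Lemma 1.**

1. If $\operatorname{tw}(F)<\operatorname{tw}(B)$, then $\delta_B(F)=0$.
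2. $\delta_B(F)\ge0$ for every $F$, and $\delta_B(B)>0$.
3. If $\delta_B(F)>0$, then $|V(F)|\ge|V(B)|$ and $|E(F)|\ge|E(B)|$. If the edge counts are equal, then $F$ is a copy of $B$ together with isolated vertices.
4. If $\delta_B(F)>0$, there are a homomorphism $\psi:F\to B$ and a set $U\subseteq V(F)$ such that the sets
$$\Gamma(I)=\{v\in V(B): |\psi^{-1}(v)\cap U\cap I|\text{ is odd}\}$$
satisfy $\Gamma(V(F))=V(B)$, and every edge leaving $\Gamma(I)$ has an endpoint in $\psi(\partial I)$.

Part 1 is the known bound for this construction [13, 19]. Parts 2–4 come from Roberson's analysis [18], and we derive them in the form we need. We also use a known bound for cylinders [20].

**Lemma 2.** If $\ell>2r$, then $\operatorname{tw}(P_r\Box C_\ell)\ge 2r$.

### 2.2 Token Graphs

**Definition 2.** The **$k$-token graph** of $G$ has the $k$-subsets of $V(G)$ as vertices. Two subsets are adjacent if their symmetric difference is an edge of $G$.

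Let $A$ and $D$ be its adjacency and degree matrices. The **token matrices of order $k$** are $A+\alpha D$ for fixed $\alpha\in\mathbb R$, and the normalized Laplacian $I-D^{-1/2}AD^{-1/2}$, where $0^{-1/2}:=0$. The choice $\alpha=-1$ gives the Laplacian up to sign, and $\alpha=1$ gives the signless Laplacian.

For a token matrix $M=\sum_\lambda\lambda\Pi_\lambda$ with eigenprojections $\Pi_\lambda$, the **projection feature** of two $k$-sets is
$$\mathcal P(S,T)=\{(\lambda,\Pi_\lambda(S,T))\}_\lambda .$$
For $k=1$, this is the feature studied in [5].

## 3 The Expressive Power of Token Eigenvalues

The exact level depends on the choice of matrix.

> **Theorem 1.** For every $k\ge2$, the adjacency spectrum of order $k$ has WL dimension exactly $2k-2$.

> **Theorem 2.** For every $k\ge1$ and $\alpha\ne0$, the order-$k$ spectrum of $A+\alpha D$ has WL dimension exactly $2k$. The same holds for the normalized Laplacian.

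Both lower bounds are witnessed by graphs with $O(k^2)$ vertices and maximum degree at most 16. Both theorems follow from an expansion of the spectral moments, which we now describe.

Write $D=N-E$, where $N$ and $E$ are diagonal, $N(S)=\sum_{v\in S}\deg v$, and $E(S)$ counts ordered adjacent pairs in $S$. After numbering the tokens, each of $A,E,N$ is a sum of elementary steps:

- $A$ is a sum of **hops**, in which one token moves along an edge.
- $E$ is a sum of **contacts**, which require two tokens to be adjacent.
- $N$ is a sum of **probes**, which choose a neighbor of one token without moving it.

**Definition 3.** A **schedule** is a sequence of $m\ge1$ steps together with a permutation $\pi$ of the tokens. The hops of a token divide its history into **stays**. We identify time $m$ with time $0$, and the last stay of token $i$ with the first stay of token $\pi(i)$. We discard the schedule if two tokens then share a stay at some time. A token is **idle** if it never hops.

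Two stays **conflict** if they are occupied at a common time. A partition $P$ of the set $W$ of stays is **admissible** if each block is connected under conflict.

The **diagram** $F_{\sigma,P}$ of a schedule $\sigma$ has a vertex for each block, an edge for each hop or contact, and a new pendant vertex for each probe. Parallel edges are merged, and diagrams with loops are omitted.

**Proposition 1.** For every nonempty word $w$ in $A,E,N$,
$$\operatorname{tr}w=\frac1{k!}\sum_{\sigma}\sum_{P}\mu_\sigma(P)\,\hom(F_{\sigma,P},G).$$
Here $\sigma$ ranges over schedules whose step types spell $w$, and $P$ over admissible partitions. Each $\mu_\sigma(P)$ is a nonzero integer, independent of $G$, with sign $(-1)^{|W|-|P|}$. Moreover, $|W|$ is the number of hops plus the number of idle tokens.

**Proposition 2 (Width of diagrams).**

1. Every diagram has pathwidth at most $2k$. If a token is idle, the bound is $2k-1$.
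2. A diagram with only hops has treewidth at most $\max\{2,2k-2\}$. If a token is idle, the bound is $\max\{2,2k-3\}$.

**Example 1.** Suppose that two tokens travel around two cycles and make contact after each pair of hops. Their diagram is the prism $P_2\Box C_\ell$, of treewidth 4 when $\ell\ge5$. Without contacts, two tokens only produce diagrams of treewidth at most 2. This extends the result of [6] from strongly regular graphs to all pairs $G\equiv_2H$.

## 4 Spectral Networks on Token Graphs

Spectral networks also use eigenvectors and pass messages. We model them by extending the eigenspace projection refinement of [5] to tuples.

**Definition 4.** Fix a token matrix of order $k$. For $s,t\in V(G)^k$, let $R(s,t)$ record all equalities and adjacencies among their $2k$ entries. If neither tuple has a repeated entry, it also records $\mathcal P(S,T)$ for the underlying sets. Starting from a constant coloring, the refinement $\mathrm{Spec}_k$ computes
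$$\chi_{i+1}(s)=\Big(\chi_i(s),\ \{\!\{(\chi_i(t),R(s,t)):t\in V(G)^k\}\!\}\Big).$$
It distinguishes two graphs if their color histograms differ at some round.

This model is at least as strong as running the refinement of [5] directly on the token graph. The argument of [7] extends to it.

**Proposition 3.** For every token matrix, the spectrum, the multiset of projection features, and $\mathrm{Spec}_k$ have WL dimension at most $2k$. For $d\ge2k$, adding these features to the initial colors of $d$-FWL does not change its distinguishing power.

Eigenvectors recover the two levels that adjacency eigenvalues lose.

> **Theorem 3.** For every $k\ge1$, the multiset of adjacency projection features of order $k$ has WL dimension exactly $2k$.

Theorem 2 and Proposition 3 give the threshold for the hypothesis of [5].

**Corollary 1.** Laplacian spectral features of order $k$ strictly strengthen $d$-FWL if and only if $d<2k$. In that range, supplying the eigenvalues as a global feature is enough.

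For instance, order-2 Laplacian eigenvalues strengthen IGNs of orders 3 and 4. By Theorem 1, order-2 adjacency eigenvalues strengthen neither.

## 5 Blind Spots of Higher-Order Spectra

An invariant of high WL dimension can still miss distinctions made at low levels. For eigenvalues, this already happens at the first level.

> **Theorem 4.** For every $k$, there are two graphs that color refinement distinguishes, but whose token matrices of all orders at most $k$ are cospectral.

The reason is that homomorphism counts from graphs of bounded pathwidth do not determine those from trees; see [17, 21]. For networks we need a stronger argument, because message passing can branch.

> **Theorem 5.** For every $k\ge2$, there are two graphs that $k$-FWL distinguishes, but that $\mathrm{Spec}_k$ does not distinguish for any token matrix and any number of rounds.

This settles the comparison with every level.

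**Corollary 2.** Let $k\ge2$, and fix any token matrix. Then $\mathrm{Spec}_k$ is strictly stronger than $d$-FWL for $d<k$, incomparable with it for $k\le d<2k$, and strictly weaker for $d\ge2k$.

**Limitation.** These results concern distinguishing power with exact arithmetic. The containment of $(k-1)$-FWL uses the ordered tuples of Definition 4, and we do not claim it for networks on unordered sets. We also do not decide whether the token spectra of all orders together determine a graph.

## 6 Conclusion and Broader Impact

We determined the WL dimension of token spectra and their eigenspaces, and compared the resulting networks with every level of the hierarchy. Higher-order spectra do strengthen higher-order GNNs, up to an exact threshold. For eigenvalue features, a Laplacian reaches two levels further than the adjacency matrix of the same size. Since spectral networks on $k$-tuples are incomparable with $k$-FWL, combining the two is strictly more expressive than using either.

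## A Proofs

### A.1 Proofs for Section 2

**Proof of Lemma 1, parts 2–4.** Every homomorphism $F\to G_\theta(B)$ projects to a homomorphism $\psi:F\to B$. The lifts of a fixed $\psi$ are the solutions over $\mathbb F_2$ of
$$\sum_{e\in E(\psi y)}x_{y,e}=\theta\,[\psi y=v_0]\quad(y\in V(F)),\qquad x_{y,e}=x_{y',e}\quad(yy'\in E(F),\ e=\psi(yy')).$$
For $\theta=0$ the system is homogeneous. For $\theta=1$ it has either the same number of solutions or none. If $F=B$ and $\psi$ is the identity, the sum of all equations reads $0=\theta$. This proves part 2.

If $\delta_B(F)>0$, the system is inconsistent for some $\psi$. Hence there are sets $U$ of vertex equations and $Z$ of edge equations that sum to $0=1$. This means that $|U\cap\psi^{-1}(v_0)|$ is odd and that
$$\#\{\text{edges of }Z\text{ at }y\text{ lying over }e\}\equiv[y\in U]\pmod2\qquad\text{for all }y\text{ and }e\in E(\psi y).\tag{1}$$

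Fix $e\in E(B)$, and sum (1) over the vertices of $I$ lying over its endpoints. We find that $e$ leaves $\Gamma(I)$ exactly when an odd number of $Z$-edges over $e$ leave $I$. Such an edge has an endpoint in $\partial I$. In particular, no edge leaves $\Gamma(V(F))$. This set contains $v_0$, so it equals $V(B)$. This proves part 4.

Thus each $v\in V(B)$ has a preimage $y_v\in U$. By (1), $y_v$ has an edge over every edge at $v$. Therefore
$$2|E(F)|\ge\sum_v\deg y_v\ge2|E(B)|.$$
In case of equality, all other vertices are isolated and the $y_v$ span a copy of $B$. This proves part 3. ∎

**Proof of Lemma 2.** Call the $r$ cycles rows and the $\ell$ paths columns. Suppose there is a tree decomposition with bags of size at most $2r$. We may assume that no bag contains another, so adjacent bags intersect in a set $Y$ of size at most $2r-1$.

Some row has at most one vertex in $Y$. It stays connected after deleting $Y$, and it meets every column disjoint from $Y$. These columns therefore all lie on one side of the corresponding tree edge. Orient the edge toward that side.

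The oriented tree has a sink. Some column avoids the bag of the sink, so it lies in a single branch. The edge to that branch points away from the sink, a contradiction. ∎

### A.2 Proofs for Section 3

**Proof of Proposition 1.** Let $\tilde w$ be the word $w$ acting on ordered tuples without repeated entries. For any orderings $s,t$ of $S,T$,
$$w(S,T)=\sum_\pi\tilde w(s,t\circ\pi),\qquad\text{so}\qquad \operatorname{tr}w=\frac1{k!}\sum_\pi\sum_s\tilde w(s,s\circ\pi).$$
Expand $\tilde w$ into elementary steps. Each term counts assignments $\varphi$ of vertices of $G$ to stays and probe endpoints. The assignments must respect the required edges and give different values to conflicting stays. Discarded schedules contribute zero.

Möbius inversion in the lattice of admissible partitions gives
$$\prod_{a,b\text{ conflict}}[\varphi(a)\ne\varphi(b)]=\sum_P\mu_\sigma(P)\,[\varphi\text{ is constant on each block of }P].$$
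This is the lattice of flats of a graphic matroid, and $P$ has rank $|W|-|P|$. Rota's sign theorem [22] states that its Möbius function is nonzero with sign $(-1)^{\text{rank}}$. Diagrams with loops contribute zero because $G$ is simple.

Finally, each moving token's last stay is identified with a first stay. An idle token must be fixed by $\pi$, since otherwise the schedule is discarded. So each stay either begins with exactly one hop or belongs to an idle token. ∎

The same argument applies to entries. An **open schedule** does not identify last stays with first stays. Instead, it marks the first stay of token $i$ with the root $s_i$, and its last stay with the root $t_{\pi(i)}$. Then $w(S,T)$ is the corresponding signed sum of rooted homomorphism counts. This sum vanishes if $s$ or $t$ has a repeated entry.

**Proof of Proposition 2.** *Part 1.* Let $Y_t$ be the set of blocks occupied at time $t$. Each stay occupies a cyclic interval of times, possibly the whole cycle. By admissibility, so does each block.

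Consequently, the bags $Y_0\cup Y_{t-1}\cup Y_t$ for $1\le t\le m$ form a path decomposition, after we add the pendant vertex whenever step $t$ is a probe. A step involves at most one vertex outside $Y_{t-1}$, so each bag has at most $2k+1$ vertices. An idle token contributes the same block to $Y_0$ and $Y_{t-1}$, which saves one vertex.

*Part 2.* Extend the schedule periodically to all integer times, with token $i$ continuing as token $\pi(i)$. Call a token *crowded* at time $t$ if another token is in the same block at that time. Call a block *large* if it has at least two stays. By admissibility, a stay lies in a large block exactly when its token is crowded at some time during that stay.

Tokens that are never crowded trace components that are cycles, edges or isolated vertices. These have treewidth at most 2, and we remove them. For each remaining token, let $z_i(t)$ be the block in which it was most recently crowded, at or before time $t$. The sets $Z_t=\{z_i(t)\}_i$ have period $m$ and satisfy three properties.

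(a) *$|Z_t|\le k-1$.* At the last time $t'\le t$ when any token was crowded, two of the values $z_i(t')$ agreed. No value has changed since.

(b) *$|Z_t\setminus Z_{t-1}|\le1$.* Step $t$ moves one token into one block. Tokens crowded in any other block at time $t$ were already crowded there at time $t-1$.

(c) *For each large block $b$, the times with $b\in Z_t$ form a cyclic interval.* Each stay $a\in b$ keeps $b$ in $Z_t$ during an interval $J_a$. This interval starts when its token is first crowded in $a$, and ends just before the token is first crowded in a later stay. For an idle stay, it is the whole cycle. If two stays of $b$ conflict, both are crowded at a common time, so their intervals meet. By admissibility, $\bigcup_{a\in b}J_a$ is connected.

Take the bags $Z_0\cup Z_{t-1}\cup Z_t$ for $1\le t\le m$. By (a) and (b), they have size at most $2k-1$. By (c), each large block occurs in consecutive bags.

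It remains to cover the edges and the singleton blocks. Cut each trajectory at its stays in large blocks. Each resulting segment is a path or cycle whose interior vertices are singleton blocks belonging to no other segment. Let $t$ be the first time its token is crowded in the final stay of the segment. The ends of the segment are then $z_i(t-1)$ and $z_i(t)$, which lie in a common bag. We attach the segment there using bags of size at most 3. The width is at most $\max\{2,2k-2\}$.

If an idle token is ever crowded, its block lies in every $Z_t$, which saves one vertex per bag. If it is never crowded, it was removed, and (a) improves to $k-2$. In both cases the width is at most $\max\{2,2k-3\}$. ∎

For $r\ge2$, let $B_r$ be the graph on $\mathbb Z_L$, where $L=r(2r+1)$, with edges $\{v,v+1\}$ and $\{v,v+r\}$. It is connected and 4-regular. It contains $P_r\Box C_{2r+1}$, with the residue classes modulo $r$ as rows. Hence $\operatorname{tw}(B_r)\ge2r$. The graphs $G_\theta(B_r)$ are 16-regular and have $8L$ vertices.

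**Proof of Theorem 1.** Suppose that $G\equiv_{2k-2}H$. By Propositions 1 and 2, all moments $\operatorname{tr}A^m$ agree, so the spectra agree.

For the lower bound with $k=2$, take $C_6$ and two disjoint triangles. Color refinement does not distinguish them. The first has a bipartite token graph, while the token graph of the second contains a triangle. So $\operatorname{tr}A^3$ differs.

For $k\ge3$, let $r=k-1$ and $B=B_r$. Lemma 1 gives $G_0(B)\equiv_{2k-3}G_1(B)$. We compare the moments of degree $2L=|E(B)|$. Their difference is
$$\frac1{k!}\sum_{\sigma,P}\mu_\sigma(P)\,\delta_B(F_{\sigma,P}).$$

A nonzero term has no idle token, by Proposition 2 and Lemma 1(1). Its diagram therefore has no isolated vertex. It has at most $2L$ edges, so it is isomorphic to $B$ by Lemma 1(3). Thus $|W|=2L$ and $|P|=L$, and all nonzero terms have sign $(-1)^L$.

It remains to exhibit one. Take stays $a_v,b_v$ for $v\in\mathbb Z_L$. Before round $v$, the $k$ tokens occupy $a_{v-1},b_{v-r},\dots,b_{v-1}$. Round $v$ consists of the hops $a_{v-1}\to a_v$ and $b_{v-r}\to b_v$. After $L$ rounds, the tokens return to the initial stays up to a permutation, so this is a schedule. The stays $a_v$ and $b_v$ conflict. The partition into these pairs is therefore admissible, and its diagram is $B$. ∎

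**Proof of Theorem 2.** On $n$-vertex graphs, $D^{-1/2}$ is a polynomial in $D$ whose coefficients depend only on $n$ and $k$. So all the upper bounds follow from Propositions 1 and 2.

*The matrices $A+\alpha D$.* Let $B=P_k\Box C_{2k+2}$ and $m=|E(B)|$. By Lemmas 1 and 2, $G_0(B)\equiv_{2k-1}G_1(B)$. Expand the difference of their values of $\operatorname{tr}(A+\alpha N-\alpha E)^m$.

As before, a nonzero term has no idle token and has diagram isomorphic to $B$. It has no probe, since $B$ has no vertex of degree 1. Its $m$ steps give distinct edges.

Every stay has one incoming and one outgoing hop, so the hops form a subgraph of $B$ with all degrees even. Since $B$ is bipartite, the number $\eta$ of hops is even. The coefficient of the term is $(-\alpha)^{m-\eta}\mu_\sigma(P)/k!$, where $|W|=\eta$ and $|P|=|V(B)|$. Its sign is that of $(-\alpha)^m(-1)^{|V(B)|}$, which does not depend on the term.

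To obtain one nonzero term, send one token around each row, make the contacts of each column in turn, and take the partition into singletons.

*The normalized Laplacian.* For $k=1$, use $C_6$ and two triangles. For $k\ge2$, let $B=B_k$, so that $G_0(B)\equiv_{2k-1}G_1(B)$.

Every component of these graphs projects onto $B$, and so has more than $k$ vertices. Thus $D=16k\,I-E$ has positive diagonal, and the series
$$D^{-1}=\sum_{j\ge0}(16k)^{-j-1}E^j$$
converges. The spectral invariant $\operatorname{tr}(AD^{-1})^L$ is therefore a sum of the traces of the words $AE^{j_1}\cdots AE^{j_L}$. The coefficients are positive and are the same for both graphs.

Fix one such word and expand the difference of its traces. A nonzero term has no idle token, so $|W|=L$. By Lemma 1(3), its diagram has at least $L$ vertices. Hence $P$ is the partition into singletons and $\mu_\sigma(P)=1$. Every word thus has a nonnegative difference.

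The word $(AE)^L$ has a positive difference. Indeed, let round $v$ consist of the hop $b_{v-k}\to b_v$ followed by a contact between $b_{v-1}$ and $b_v$. The resulting diagram is $B_k$. ∎

### A.3 Proofs for Section 4

**Proof of Proposition 3.** Fix two graphs $G\equiv_{2k}H$. Their spectra agree by the upper bounds above, which apply to every token matrix. Call a function of $(s,t)$ *definable* if each of its level sets is given, on both graphs, by one counting-logic formula with $2k+1$ variables.

The functions $[S=T]$ and $D(T)$ are definable, and so is any pointwise combination of definable functions. If $f$ is definable, then so is
$$\sum_{i=1}^k\ \sum_{u\notin T,\ ut_i\in E(G)}f(s,t[i\leftarrow u]),$$
since we can count with the spare variable $u$. By induction, each $M^m(S,T)$ is definable.

Each eigenprojection is the same polynomial in $M$ for both graphs, so $R(s,t)$ is definable. Nested counting quantifiers can count tuples, so each $\chi_i$ is definable as well. All the relevant histograms therefore agree.

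For $d\ge2k$, substituting these definitions into a formula with $d+1$ variables needs no further variables. This proves the last claim. ∎

**Proof of Theorem 3.** The upper bound is Proposition 3. For the lower bound, note that the multiset of projection features determines
$$\Phi(G)=\sum_{S,T}\big(A^{2k}(S,T)\big)^{2k}.$$
Let $B=K_{2k,2k}$. It has treewidth $2k$, so $G_0(B)\equiv_{2k-1}G_1(B)$.

Expand each of the $2k$ factors into open schedules, glue them along the roots $s,t$, and sum over the roots. Apply Möbius inversion to the union of their conflict relations, discarding gluings that identify conflicting stays. This expresses $\Phi$ through diagrams with at most $4k^2=|E(B)|$ edges, with coefficients of sign $(-1)^{|W|-|P|}$. By Lemma 1(3), only copies of $B$, possibly with isolated vertices, contribute to the difference.

Suppose that a token is idle in one factor of such a term. Then at most $2k-1$ vertices carry roots. Deleting them from the copy of $B$ leaves a connected graph with at least $2k+1$ vertices. A block without a root belongs to a single factor, as do all its incident edges. By connectivity, all the remaining vertices belong to the same factor. They are incident with at least $k(2k+1)>2k$ edges, while that factor has only $2k$ hops. This is a contradiction.

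So no token is idle, and there are no isolated vertices. Each factor has $k$ stays besides the roots. Hence $|W|=2k+2k^2$ and $|P|=4k$, and all nonzero terms have the same sign.

For one such term, let all $k$ tokens in each factor first hop to intermediate stays and then to the roots $t$. The intermediate stays of a factor conflict pairwise. Merging them gives one vertex adjacent to all $2k$ roots, so the diagram is $K_{2k,2k}$. ∎

### A.4 Proofs for Section 5

Let $T_h$ be the complete binary tree with $2^h-1$ nodes. Properly color its edges with $0,1,2$.

For $k\ge2$, start with $T_h\Box K_{k+1}$ and number the rows $0,\dots,k$. Over each tree edge of color $c$, delete the edge in row $c$. Call the result $Q_{k,h}$. It has a clique of size $k+1$ over each node and a matching of size $k$ over each tree edge.

We have $\operatorname{tw}(Q_{k,h})\le k$. To see this, take the cliques as bags and cross each matching one edge at a time.

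**Lemma 3.** Fix $k$ and $w$. There is a polynomial $p$ with the following property. Let $B$ be $T_h$ or $Q_{k,h}$, and let $F,\psi,\Gamma$ be as in Lemma 1(4). If $I\subseteq V(F)$ has an ordering in which every prefix $I'$ satisfies $|\partial I'|\le w$, then $|\Gamma(I)|\le p(h)$.

*Proof.* Let $q\in\{1,k+1\}$ be the size of the clique over each node. Degrees in $B$ are at most $q+2$, so at most $b=(q+2)w$ edges leave each set $\Gamma(I')$.

Consider any set $X\subseteq V(B)$ with at most $b$ leaving edges. It splits at most $b$ cliques. Let $X'$ be the set of tree nodes whose cliques lie entirely in $X$. A tree edge leaving $X'$ either touches a split clique or lies under an edge leaving $X$. So there are at most $4b$ such tree edges.

The indicator of $X'$ is thus a signed sum of at most $4b+1$ indicators of full subtrees, each of size $2^i-1$ for some $1\le i\le h$. Also, $0\le|X|-q|X'|\le qb$. Hence $|X|$ takes at most
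$$p(h)=(qb+1)(2h+1)^{4b+1}$$
different values.

Along the prefixes, $|\Gamma(I')|$ starts at $0$ and changes by at most one at each step. It therefore takes every value from $0$ to $|\Gamma(I)|$, which gives the bound. ∎

We obtain such orderings from path decompositions. If vertices are ordered by the last bag that contains them, then the outside neighbors of any prefix lie in a single bag.

**Proof of Theorem 4.** Let $B=T_h$. Since $B$ is a tree and $\delta_B(B)>0$, color refinement distinguishes $G_0(B)$ and $G_1(B)$.

Suppose that $\delta_B(F)>0$ for a graph $F$ of pathwidth at most $2k$. Lemma 3 gives $|V(B)|=|\Gamma(V(F))|\le p(h)$, which is false for large $h$. By Propositions 1 and 2, all moments of all token matrices of order at most $k$ then agree. ∎

**Proof of Theorem 5.** Let $B=Q_{k,h}$ with $h$ large. Since $\operatorname{tw}(B)\le k$ and $\delta_B(B)>0$, the test $k$-FWL distinguishes $G_0(B)$ and $G_1(B)$. The argument for Theorem 4 shows that their token matrices of order $k$ are cospectral.

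*Step 1: reduction to homomorphism counts.* Roots are allowed to coincide in what follows. A **link** is a graph with two $k$-tuples of roots whose non-root vertices induce a graph of pathwidth at most $k$. Diagrams of open schedules are links, by the proof of Proposition 2(1) with $Y_0$ left out of the later bags. Equalities and adjacencies between roots are also expressed by links. Gluing two links along their roots gives a link.

The rooted homomorphism counts of links thus span an algebra under pointwise multiplication. By cospectrality, $R(s,t)$ is a function of finitely many members of this algebra. By interpolation, the indicator of each value of $R$ lies in the algebra, with the same coefficients on both graphs.

Define **pieces** to be the $k$-rooted graphs generated from $k$ isolated roots by two operations:

1. Glue two pieces along their roots.
2. Glue a piece to the second root tuple of a link, and keep only the first tuple as roots.

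The span of their homomorphism counts is closed under products. It is also closed under $f\mapsto\sum_t[R(s,t)=\rho]f(t)$ for each value $\rho$. By induction and interpolation, it contains the indicator of every color of every $\chi_i$. Summing over the roots, it suffices to prove that $\delta_B(F)=0$ for the underlying graph $F$ of every piece.

*Step 2: small separators of $B$.* Let $X\subseteq V(B)$ with $|X|\le k$. Every clique keeps a vertex after $X$ is deleted.

Suppose $X$ meets all $k$ edges over a tree edge $e$. Then $X$ has exactly one vertex in each row other than the color of $e$, and each of these lies over an endpoint of $e$. Since the coloring is proper, this determines $e$.

So $B-X$ has at most two components. If it has two, they lie over a full subtree and its complement. Call a union of components **light** if its size is at most
$$\lambda=(k+1)2^{h-2}.$$
At most one nonempty union is light. A union that is not light covers at least $2^{h-1}-1$ tree nodes, so it has size at least
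$$(k+1)(2^{h-1}-1)-k=2\lambda-2k-1.$$

*Step 3: induction over pieces.* Suppose that $\delta_B(F)>0$, and take $\psi$ and $\Gamma$ from Lemma 1(4). For each piece used in constructing $F$, let $I\subseteq V(F)$ be its set of non-root vertices, and let $X$ be the image of its roots under $\psi$.

Later operations only attach to roots, so $\psi(\partial I)\subseteq X$. Thus $\Gamma(I)\setminus X$ is a union of components of $B-X$. We claim that it is light. For the initial piece, it is empty.

Under operation 1, both pieces have the same set $X$, and their sets $\Gamma(I)$ combine by symmetric difference. Since at most one nonempty union is light, the result is light.

Under operation 2, the set $I$ consists of three disjoint parts:

- The non-root vertices $I_0$ of the old piece. By induction, $|\Gamma(I_0)|\le\lambda+k$.
- The non-root vertices $J$ of the link. Lemma 3 with $w=3k+1$ gives $|\Gamma(J)|\le p(h)$.
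- At most $k$ former roots.

For large $h$, it follows that
$$|\Gamma(I)|\le\lambda+2k+p(h)<2\lambda-2k-1.$$
By Step 2, $\Gamma(I)\setminus X$ is light. This proves the claim.

For the final piece, however, $\Gamma(V(F))=V(B)$ implies that $\Gamma(I)\setminus X=V(B)\setminus X$, which is not light. This contradiction shows that $\delta_B(F)=0$. ∎

**Proof of Corollary 2.** The feature $R(s,t)$ identifies the tuples $t$ that agree with $s$ outside a given coordinate. So $\mathrm{Spec}_k$ simulates oblivious $k$-WL, which has the power of $(k-1)$-FWL. Proposition 3 bounds it by $2k$-FWL.

It also determines the multiset of projection features, and the spectrum through $\operatorname{tr}\Pi_\lambda=\sum_S\Pi_\lambda(S,S)$. By Theorems 2 and 3, it is not bounded by $(2k-1)$-FWL. By Theorem 5, it does not subsume $k$-FWL. The three comparisons follow. ∎
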